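# Predicting the Cost of Every Disjunctive Search Strategy from First-Success Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

A problem solver that stops at its first answer never reveals whether its untried options would have worked. Greiner and Jurišica used such traces to bound the utility of the strategies adjacent to the current one. This paper shows how to predict the expected cost of *every* strategy for a disjunctive reduction graph with $n$ retrievals, to within $\epsilon$ times the total arc cost. Queries are independent and identically distributed, retrievals may be arbitrarily correlated, and the learner chooses the strategy for each run.

Our algorithm, SPLICE, certifies its own predictions. Its total number of runs is polynomial in $n$, $1/\epsilon$ and an $L^2$ approximation dimension of the distribution, which it is not told. The corresponding $L^1$ dimension, at a coarser accuracy, gives a lower bound for every correct predictor on every distribution.

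For inverse-polynomial $\epsilon$, SPLICE needs polynomially many runs when there are polynomially many classes of queries, quasi-polynomially many when a polynomial-size constant-depth circuit generates the queries, and $2^{\tilde O(n^{1/3})}$ for every distribution. A predictor whose runs are scheduled in advance needs $2^{\Omega(\sqrt n)}$. Given exponential computation, these predictions identify a *globally* near-optimal strategy. They also approximate any coverage function everywhere, within a factor $1\pm\epsilon$, from $2^{\tilde O(n^{1/3})}$ exact value queries.

## 1 Introduction

A learner that modifies a problem solver has to know whether the modification will help. Greiner and Jurišica [GJ92] treated this "utility problem" statistically. Their PALO algorithm accepts a change only when the samples show it to be an improvement, and so climbs to an approximate local optimum. They also observed that a change can often be assessed *without running the changed solver*: their variant PALO′ bounds the utility of each neighboring strategy from the traces of ordinary runs.

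This raises a larger question. How many ordinary runs does it take to know the utility of all strategies, including those never tried? With that knowledge, a learner could use any search procedure it liked, including exhaustive search, without gathering more data.

The difficulty is that each run stops at its first success. Suppose exactly one of the retrievals $1,\dots,n-1$ succeeds on each query. A strategy that tries retrieval $n$ last produces the same traces whether that retrieval always succeeds or never does. The learner must therefore vary its strategy. When retrievals are independent, it needs only their $n$ success probabilities. When they are correlated, it needs the probability that each of $2^n$ sets fails jointly, and one run samples only one nested chain of these events.[^1]

For correlated retrievals, the known learners with polynomial sample bounds settle for a factor of 4 from the optimum [SG08]. To our knowledge, the best general way to obtain an arbitrarily small error has been approximate inclusion–exclusion [LN90, KLS96], which takes $2^{\tilde O(\sqrt n)}$ runs however simple the distribution is.

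This paper presents a learner that adapts to the distribution and also improves this worst case. The idea is that the error of a prediction, though not observable, is bounded by a sum of one-step residuals that are observable. Small residuals certify the prediction. Large residuals point to an experiment that is certain to teach the learner something new.

Section 2 defines the model and the dimension of a distribution. Section 3 presents SPLICE and proves that its total number of runs is polynomial in this dimension, no matter how many strategies it evaluates. Section 4 bounds the dimension for arbitrary and for structured distributions, draws the consequences for global optimization, and proves two lower bounds for prediction. The conclusion compares this work with earlier research and states what remains open.

[^1]: If the solver can be made to try every retrieval after it already has an answer, then $O(n/\epsilon^2)$ such exhaustive runs suffice. We study the case where this is too slow for the user, or is impossible because the first success ends the episode.

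## 2 Framework

A *reduction graph* is a finite rooted directed acyclic graph in which every node is reachable from the root. Each arc $a$ has a cost $f(a)\ge0$, and $\Lambda=\sum_a f(a)$. There are $n\ge2$ *retrieval arcs*, indexed by $[n]=\{1,\dots,n\}$, each ending in its own success node, which is a sink. The other arcs are *rule arcs* and can always be traversed. (Subsection 4.1 relaxes this for trees.)

A query $q$ determines the set $X\subseteq[n]$ of retrievals that would succeed. Queries are independent and identically distributed. We write $p$ for the distribution of $X$, which is arbitrary and unknown.

A *strategy* $\Theta$ is an ordering of the arcs in which every arc not leaving the root follows some arc that enters its tail. A *run* attempts the arcs in this order, on a fresh query, until a retrieval succeeds or no arcs remain. Its cost $c(\Theta,q)$ is the total cost of the arcs attempted. The learner chooses the strategy for each run and sees only which retrieval, if any, succeeded first.

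For $S\subseteq[n]$, define

$$\phi_S(X)=\mathbf 1[X\cap S=\emptyset],\qquad g(S)=E_p[\phi_S].$$

If $\Theta$ tries the retrievals in the order $i_1,\dots,i_n$, its *prefix sets* are $S_j=\{i_1,\dots,i_j\}$ for $0\le j\le n$. Every set is a prefix set of some strategy. Writing $S_\Theta(a)$ for the set of retrievals that precede the arc $a$, the expected cost of $\Theta$ is

$$C[\Theta]=\sum_a f(a)\,g(S_\Theta(a)).\tag{1}$$

Knowing $g$ to within $\epsilon$ on the prefix sets therefore gives $C[\Theta]$ to within $\epsilon\Lambda$.

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$. Since $\phi_S\phi_T=\phi_{S\cup T}$,

$$\langle\phi_S,\phi_T\rangle=g(S\cup T).\tag{2}$$

**Definition.** Let $\mathcal F$ be a family of subsets of $[n]$ that contains $\emptyset$, and let $0<\gamma<1$. The *dimension* $D_2(\gamma;\mathcal F)$ is the least dimension of a linear space $V$ of functions of $X$ such that every $\phi_S$ with $S\in\mathcal F$ is within $L^2(p)$ distance $\gamma$ of $V$. We omit $\mathcal F$ when it contains all subsets. The dimension $D_1(\gamma)$ is defined in the same way using $L^1(p)$ distance.

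The space $V$ may depend on $p$ in any way. Its members need not be observable from traces.

## 3 The SPLICE Algorithm

SPLICE serves a client, such as a hill-climber, that submits strategies for evaluation. For each one, it reports estimates $\tilde g(S_0),\dots,\tilde g(S_n)$. This section states the guarantee, describes the code, and then gives the proof.

**Theorem 1.** *Let $0<\epsilon,\delta<1$. Suppose a client submits a finite or infinite sequence of strategies, each of which may depend on the earlier reports. Let $\mathcal F$ be any fixed family containing all their prefix sets, and let $D=D_2(\epsilon/(10n);\mathcal F)$. With probability at least $1-\delta$, all of the following hold for SPLICE$(\epsilon,\delta)$, which is given neither $\mathcal F$ nor $D$.*

1. *Every reported value satisfies $|\tilde g(S)-g(S)|\le\epsilon$. Hence the cost of every submitted strategy is predicted to within $\epsilon\Lambda$.*
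2. *The total number of runs, over the whole sequence, is*
$$O\!\left(\frac{n^9D^5}{\epsilon^4}\,\log^5\frac n\epsilon\,\log\frac{nD}{\epsilon\delta}\right).$$
3. *Each report takes a number of arithmetic operations polynomial in the size of the graph, $D$, $1/\epsilon$ and $\log(1/\delta)$.*
4. *Each run, on its query $q$, costs at most $c(\Theta,q)+c(\Theta',q)$ plus the cost of one path from the root through a retrieval, where $\Theta$ and $\Theta'$ are submitted strategies.*

We have not tried to optimize the exponents.

**Spliced runs.** SPLICE maintains a collection $\mathcal B$ of prefix sets, initially $\{\emptyset\}$. Each $B\in\mathcal B$ is stored with a submitted strategy $\Theta_B$ and an initial segment of $\Theta_B$ whose retrievals are exactly $B$. For $B=\emptyset$, we use the first submitted strategy and the empty segment.

To sample $\phi_{B\cup B'\cup\{i\}}$, SPLICE executes the segment for $B$, then the segment for $B'$, then a path through retrieval $i$, and finally the rest of $\Theta_B$. Repeated arcs are dropped. The result is a legal strategy that has $B\cup B'\cup\{i\}$ as a prefix set. Leaving out the path samples $\phi_{B\cup B'}$.

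**Chains.** Put $\lambda=(\epsilon/(5n))^2$, and consider a submitted strategy with retrieval order $i_1,\dots,i_n$. A *chain* is a sequence $w=(w_0,\dots,w_n)$ of vectors in $\mathbb R^{\mathcal B}$, where $w_0$ is the unit vector at $\emptyset$. It defines the functions

$$\ell_j=\sum_{B\in\mathcal B}w_{j,B}\,\phi_B,\qquad\text{so that }\ell_0=1.$$

We want $\ell_j$ to approximate $\phi_{S_j}$. The true functions obey the recurrence $\phi_{S_j}=\phi_{\{i_j\}}\phi_{S_{j-1}}$, so we score a chain by how badly it violates this recurrence:

$$Q(w)=\sum_{j=1}^n\big\|\phi_{\{i_j\}}\ell_{j-1}-\ell_j\big\|^2+\lambda\sum_{j=0}^n|w_j|^2.\tag{3}$$

Here $|\cdot|$ is the Euclidean norm. By Equation 2, the $j$th squared residual equals

$$\sum_{B,B'}\Big[\big(w_{j-1,B}\,w_{j-1,B'}-2w_{j-1,B}\,w_{j,B'}\big)\,g(B\cup B'\cup\{i_j\})+w_{j,B}\,w_{j,B'}\,g(B\cup B')\Big].\tag{4}$$

Spliced runs can estimate every value of $g$ in this expression, *before the strategy is submitted*. Let $\hat Q$ be the result of replacing $g$ by its estimate $\hat g$. The code appears in Figure 1.

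> **Algorithm SPLICE$(\epsilon,\delta)$**
>
> Set $\mathcal B\leftarrow\{\emptyset\}$ and $t\leftarrow0$.
>
> **L1:** Receive a strategy, with prefix sets $S_0,\dots,S_n$. If it is the first one, call MEASURE.
>
> - Find a chain $w$ that minimizes $\hat Q$.
> - If $\hat Q(w)>8n\lambda$, add $S_1,\dots,S_n$ to $\mathcal B$, call MEASURE, and recompute the minimizing chain $w$.
> - Report $\tilde g(S_j)=\sum_B w_{j,B}\,\hat g(B)$ for each $j$. Return to **L1**.
>
> **MEASURE:** Set $t\leftarrow t+1$, $m\leftarrow|\mathcal B|$ and $\tau\leftarrow\lambda/(8m)$. For each set $S$ of the form $B\cup B'$ or $B\cup B'\cup\{i\}$, make
> $$\left\lceil\frac1{2\tau^2}\ln\frac{4(n+1)m^2t^2}{\delta}\right\rceil$$
> fresh spliced runs. Let $\hat g(S)$ be the fraction of them in which every retrieval in $S$ failed.

*Figure 1: Code for SPLICE.*

**Proof of Theorem 1.** The $t$th call to MEASURE estimates at most $(n+1)m^2$ values. Conditioned on the past, Hoeffding's inequality shows that they are all within $\tau$ of the truth, except with probability $\delta/(2t^2)$. These probabilities sum to less than $\delta$. From here on we assume that every call is accurate. The rest of the argument is deterministic.

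**Lemma 1.** *For all vectors $w_0,\dots,w_n$, we have $\tfrac12Q(w)\le\hat Q(w)\le\tfrac32Q(w)$.*

*Proof.* Write $|\cdot|_1$ for the sum of absolute values. The error in Equation 4 is at most

$$\tau\big(|w_{j-1}|_1+|w_j|_1\big)^2\le2\tau m\big(|w_{j-1}|^2+|w_j|^2\big).$$

Summing over $j$ gives $|\hat Q-Q|\le4\tau m\sum_j|w_j|^2=\frac\lambda2\sum_j|w_j|^2\le Q/2$. □

In particular $\hat Q$ is positive definite, so the minimizing chain is found by solving a linear system.[^2] The next lemma shows that a low score certifies a prediction.

[^2]: If an inaccurate measurement makes $\hat Q$ fail to be positive definite, SPLICE may report anything.

**Lemma 2.** *If a chain has $\hat Q(w)\le8n\lambda$, then $|\tilde g(S_j)-g(S_j)|\le\epsilon$ for every $j$.*

*Proof.* Lemma 1 gives $Q(w)\le16n\lambda$. We have

$$\phi_{S_j}-\ell_j=\phi_{\{i_j\}}\big(\phi_{S_{j-1}}-\ell_{j-1}\big)+\big(\phi_{\{i_j\}}\ell_{j-1}-\ell_j\big).$$

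Multiplying by an indicator cannot increase the norm, and $\phi_{S_0}=\ell_0$. Induction and the Cauchy–Schwarz inequality therefore give

$$\|\phi_{S_j}-\ell_j\|\le\sum_{k\le j}\big\|\phi_{\{i_k\}}\ell_{k-1}-\ell_k\big\|\le\sqrt{nQ(w)}\le4n\sqrt\lambda=\tfrac45\epsilon.$$

Hence $|g(S_j)-E_p[\ell_j]|\le4\epsilon/5$. Equation 3 also gives $|w_j|^2\le16n$, so

$$|\tilde g(S_j)-E_p[\ell_j]|\le\tau\sqrt m\,|w_j|\le\lambda\sqrt n/2\le\epsilon/5.\qquad\square$$

Conversely, a high score shows that some prefix set is far from everything stored so far. Define

$$\rho(S,\mathcal B)=\min_{v\in\mathbb R^{\mathcal B}}\left\{\Big\|\phi_S-\sum_Bv_B\phi_B\Big\|^2+\lambda|v|^2\right\}.$$

This quantity can only decrease as $\mathcal B$ grows, and it is at most $\lambda$ when $S\in\mathcal B$.

**Lemma 3.** *If $\rho(S_j,\mathcal B)\le\lambda$ for $j=1,\dots,n$, then some chain has $\hat Q(w)\le8n\lambda$.*

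*Proof.* For $j\ge1$, let $w_j$ attain the minimum for $S_j$. Put $e_j=\|\phi_{S_j}-\ell_j\|$, so $e_0=0$. By the identity in the proof of Lemma 2, the $j$th residual has norm at most $e_{j-1}+e_j$. Thus

$$Q(w)\le\lambda+4\sum_{j=1}^n\big(e_j^2+\lambda|w_j|^2\big)\le(4n+1)\lambda\le5n\lambda.$$

Lemma 1 finishes the proof. □

After an enlargement, all the prefix sets belong to $\mathcal B$, so Lemma 3 applies to the recomputed chain. Every report therefore satisfies the hypothesis of Lemma 2. This proves part 1.

**Lemma 4.** *The collection $\mathcal B$ is enlarged at most $6D\,(1+\ln(1/\lambda))$ times.*

*Proof.* Consider the first $R$ enlargements. By Lemma 3, the $k$th of them adds a set $T_k\in\mathcal F$ whose value of $\rho$ exceeded $\lambda$ just beforehand. The sets $T_1,\dots,T_{k-1}$ were already in $\mathcal B$, so

$$\rho_k:=\rho\big(T_k,\{T_1,\dots,T_{k-1}\}\big)>\lambda.$$

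Let $G_k$ be the Gram matrix of $\phi_{T_1},\dots,\phi_{T_k}$. Let $b$ be the vector of inner products of $\phi_{T_k}$ with its predecessors. Minimizing the quadratic gives $\rho_k=\|\phi_{T_k}\|^2-b^\top(G_{k-1}+\lambda I)^{-1}b$. The Schur complement formula then yields

$$\det(I+G_R/\lambda)=\prod_{k\le R}(1+\rho_k/\lambda)\ge2^R.\tag{5}$$

Now let $V$ be a space that attains $D$. Split each $\phi_{T_k}$ into its components in $V$ and $V^\perp$. This writes $G_R=G'+G''$ with both terms positive semidefinite. The matrix $G'$ has rank at most $D$ and trace at most $R$. The matrix $G''$ has trace at most $R(\epsilon/(10n))^2=R\lambda/4$.

Concavity of $\ln\det$, together with $(I+G'/\lambda)^{-1}\preceq I$, gives the first inequality below. Jensen's inequality gives the second:

$$\ln\det(I+G_R/\lambda)\le\ln\det(I+G'/\lambda)+\frac{\operatorname{tr}G''}{\lambda}\le D\ln\Big(1+\frac R{\lambda D}\Big)+\frac R4.$$

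Put $x=R/D$ and compare with Equation 5:

$$\big(\ln2-\tfrac14\big)x\le\ln(1+x)+\ln(1/\lambda)\le\tfrac x4+1+\ln(1/\lambda).$$

Since $\ln2-\frac12>\frac16$, the claim follows. □

There are thus $T=O(D\log(n/\epsilon))$ calls to MEASURE, and $m\le nT$ throughout. Each call makes $O\big(nm^4\lambda^{-2}\log(nT/\delta)\big)$ runs. This proves part 2. The linear systems have $nm$ unknowns, which proves part 3.

For part 4, suppose a spliced run attempts an arc taken from $\Theta_B$. Every retrieval that precedes this arc in $\Theta_B$ has then already failed, so $\Theta_B$ would also have attempted the arc on this query. The same holds for $\Theta_{B'}$. All remaining arcs lie on the one added path. □

## 4 Instantiation: Learning Globally Optimal Strategies

The client may submit $2^n$ strategies whose prefix sets include every subset of $[n]$. It then knows $g$ everywhere to within $\epsilon$. Minimizing the estimate of Equation 1 gives a strategy whose cost is within $2\epsilon\Lambda$ of the global optimum.

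This takes exponential computation, as one should expect for an NP-hard problem [FLT04]. The number of runs, however, is still the one given by Theorem 1. Subsections 4.1 and 4.2 bound this number, and Subsection 4.3 gives lower bounds.

### 4.1 Arbitrary Distributions

**Theorem 2.** *For every distribution $p$ and every $0<\gamma<1$,*

$$D_2(\gamma)\le\exp\!\big(O(n^{1/3}\log n\,\log(2/\gamma))\big).$$

*Consequently, on every distribution, SPLICE uses*

$$\exp\!\big(O(n^{1/3}\log n\,\log(n/\epsilon))\big)\cdot\log(2/\delta)$$

*runs to predict all expected costs to within $\epsilon\Lambda$, and so to identify a strategy within $2\epsilon\Lambda$ of the optimum, with probability at least $1-\delta$.*

The proof adapts the division into heavy and light coordinates that Diakonikolas, Kane and Ren [DKR25] use for agnostic learning of disjunctions. It conditions on how many retrievals succeed, which no trace reveals. This does not matter, because Theorem 1 requires only that the space $V$ exist.

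*Proof.* Put

$$\theta=\tfrac12n^{-1/3},\qquad r=n^{2/3},\qquad h=\big\lceil\theta^{-1}\ln(2/\gamma^2)\big\rceil,\qquad k=\big\lceil\tfrac12\sqrt r\,\ln(4/\gamma)\big\rceil.$$

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and set

$$P(z)=\mathsf T_k\!\Big(\frac{r+1-2z}{r-1}\Big)\Big/\,\mathsf T_k\!\Big(\frac{r+1}{r-1}\Big).$$

The denominator is at least $\frac12\big(\frac{\sqrt r+1}{\sqrt r-1}\big)^k\ge\frac12e^{2k/\sqrt r}$. Hence $P(0)=1$, and $|P(z)|\le\gamma/2$ for $1\le z\le r$.

For an event $U$ of positive probability, define

$$I_U=\{i:\Pr[i\in X\mid U]\le\theta\},\qquad W_U=\{X\in U:|X\cap I_U|\le r\}.$$

Since $r=2\theta n$, Markov's inequality gives $p(W_U)\ge p(U)/2$.

Fix $S\subseteq[n]$. Start with $U$ equal to the whole space, and repeat the following until $p(U)\le\gamma^2/2$.

- If some $i\in S$ lies outside $I_U$, record $i$ and delete from $U$ every $X$ that contains $i$. On the deleted part, $\phi_S=0$.
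- Otherwise, record $*$ and delete $W_U$ from $U$. Here $S\subseteq I_U$, so $|X\cap S|\le r$ on the deleted part. On that part, $P(|X\cap S|)$ is within $\gamma/2$ of $\phi_S$.

Each step multiplies $p(U)$ by at most $1-\theta$, so there are at most $h$ steps. Let $v$ be the sum of $\mathbf 1_{W_U}\cdot P(|X\cap S|)$ over the steps that recorded $*$. The deleted parts are disjoint, and $v=0$ on the final $U$. Therefore

$$\|\phi_S-v\|^2\le\gamma^2/4+\gamma^2/2\le\gamma^2.$$

The event $U$ at the start of a step is determined by the symbols recorded so far. Over all choices of $S$, at most $(n+1)^h$ events $W_U$ can therefore arise. Let $V$ be spanned by their indicators, multiplied by the monomials of degree at most $k$ in the variables $\mathbf 1[i\in X]$. This space contains every such $v$ and has dimension at most $(n+1)^{h+k}$. Theorem 1 gives the bound on runs. □

**Blockable rule arcs.** The bound extends to the variant in [GJ92] in which any arc may be blocked, provided the graph is a tree. A run now skips the arcs it cannot reach. Let $X$ be the set of retrievals whose entire path is open. For an arc $a$, let $X_a=X$ if all arcs above $a$ are open, and let $X_a=[n]$ otherwise.

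If $S_\Theta(a)\ne\emptyset$, then $\Theta$ attempts $a$ exactly when $X_a\cap S_\Theta(a)=\emptyset$. If $S_\Theta(a)=\emptyset$, the probability of attempting $a$ is a single number that can be sampled directly. A run that tries the arcs above $a$, and then the paths to a nonempty set $S$, reveals whether $X_a\cap S=\emptyset$. This is all that MEASURE requires. Using one copy of SPLICE for each of the $M$ arcs, with confidence parameter $\delta/(2M)$, increases the bound of Theorem 2 by a factor $O(M\log M)$.

**Coverage functions.** A *coverage function* $F(S)$ is the weight of $\bigcup_{i\in S}A_i$, where $A_1,\dots,A_n$ are subsets of a finite, non-negatively weighted universe of any size.

**Corollary 3.** *Given an exact value oracle for a coverage function $F$, one can compute $\tilde F$ with $|\tilde F(S)-F(S)|\le\epsilon F(S)$ for all $S$, using $\exp(O(n^{1/3}\log n\log(n/\epsilon)))$ oracle calls and unrestricted computation.*

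*Proof.* Number the sets so that $F(\{1\})\le\dots\le F(\{n\})$. For each $j$ with $F(\{j\})>0$, draw a point of $\bigcup_{i\le j}A_i$ with probability proportional to its weight. Let $X$ consist of those $i\le j$ for which $A_i$ contains the point. Then $g(S)=1-F(S\cap[j])/F([j])$, so the oracle supplies exact measurements.

Use SPLICE to estimate this $g$ everywhere to within $\epsilon/n$. If $j$ is the largest member of $S$, the resulting error in $F(S)$ is at most

$$(\epsilon/n)F([j])\le\epsilon F(\{j\})\le\epsilon F(S).$$

Sets containing no such $j$ have value zero. □

By contrast, for general monotone submodular functions, even maximizing under a cardinality constraint to a constant factor better than $1-1/e$ takes exponentially many value queries [NW78, Von13].

### 4.2 Structured Distributions

The same algorithm stops much sooner when the distribution has structure. It does not need to be told of this structure, and its predictions remain correct when there is none.

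**Theorem 4.** *Suppose $p$ is within total variation distance $(\epsilon/(20n))^2$ of a distribution $p'$.*

1. *If $p'$ is supported on $M$ sets, then the bound of Theorem 1 is polynomial in $n$, $M$, $1/\epsilon$ and $\log(1/\delta)$.*
2. *Suppose $p'$ is the output distribution of an unbounded fan-in AND/OR circuit of constant depth $d$, with negations allowed on its inputs, at most $s$ gates and at most $s$ uniformly random input bits. Then the bound of Theorem 1 is $\exp\!\big(O(\log^{d+2}(ns/\epsilon))\big)\cdot\log(2/\delta)$.*

*Proof.* Let $\gamma=\epsilon/(20n)$. We first show that the dimension of $p$ at accuracy $2\gamma$ is at most that of $p'$ at accuracy $\gamma$. Put $\omega=\min(1,p'/p)$ on the support of $p$. Then $E_p[(1-\omega)^2]\le E_p[1-\omega]\le\gamma^2$, and $\omega^2p\le p'$. So for any function $v$,

$$\|\phi_S-\omega v\|_{L^2(p)}\le\gamma+\|\phi_S-v\|_{L^2(p')}.$$

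If $V$ serves for $p'$, then $\omega V$ serves for $p$.

Part 1 follows because $L^2(p')$ has dimension $M$.

For part 2, we use the theorem of Linial, Mansour and Nisan [LMN93]: a Boolean function computed by a circuit of depth $d'$ and size $s'$ has Fourier weight at most $2s'\,2^{-k^{1/d'}/20}$ above degree $k$.

As a function of the random bits, $1-\phi_S$ has a circuit of depth $d+1$ and size $s+1$. Hence $\phi_S$ is within $L^2$ distance $\gamma$ of a polynomial in those bits of degree $k=O(\log^{d+1}(s/\gamma))$. Conditional expectation given $X$ fixes $\phi_S$ and does not increase distances. We may therefore let $V$ be spanned by the conditional expectations of the at most $(s+1)^k$ monomials of degree at most $k$. □

Part 1 applies when the queries fall into few of the equivalence classes considered in [GJ92]. Part 2 includes mixtures of polynomially many product distributions, and polynomial-size noisy-OR networks of bounded depth. The reason is that comparing $b$ random bits with a constant takes depth two and simulates any biased coin to within $2^{-b}$.

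### 4.3 Lower Bounds

Call a learner an *$\epsilon$-predictor* if, for every distribution, it halts almost surely and, with probability at least $0.9$, outputs estimates of all the values $g(S)$ to within $\epsilon$.

On some graphs this is the same task as predicting costs. Attach $n$ free retrievals and one rule arc $a$ of cost 1 to the root. Then $C[\Theta]=g(S_\Theta(a))$.

The first result shows that an approximation dimension is an obstacle on each individual distribution.

**Theorem 5.** *Let $\epsilon<1/4$. For every $\epsilon$-predictor and every $p$, the expected number $N$ of runs under $p$ satisfies*

$$N\ge\frac{D_1(4\epsilon)-1}{n+1}.$$

*Proof.* Assume that $N$ is finite. A retrieval order $\sigma$ partitions the sets $X$ into at most $n+1$ cells, according to the trace. Let $\Pi_\sigma$ be conditional expectation given this partition, which is an orthogonal projection of rank at most $n+1$. Let $N_\sigma$ be the expected number of runs that use $\sigma$, and put

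$$A=\sum_\sigma N_\sigma\Pi_\sigma.$$

The operator $A$ is positive semidefinite and has trace at most $(n+1)N$. Let $V$ be spanned by the constants and by the eigenvectors of $A$ whose eigenvalues exceed 1. Then $\dim V\le1+(n+1)N$. It suffices to show that every $\phi_S$ is within $L^1(p)$ distance $4\epsilon$ of $V$.

Suppose some $\phi_S$ is not. By duality, there is a function $u\perp V$ with $|u|\le1$ and $\langle u,\phi_S\rangle>4\epsilon$. Then $p'=(1+u/2)\,p$ is a distribution, and its value of $g(S)$ exceeds that of $p$ by more than $2\epsilon$.

We have $-\ln(1+y)\le-y+y^2$ for $|y|\le\frac12$, and $E_p[\Pi_\sigma u]=0$. So the Kullback–Leibler divergence between the traces of $\sigma$ under $p$ and under $p'$ is

$$-E_p\big[\ln(1+\Pi_\sigma u/2)\big]\le\tfrac14\langle u,\Pi_\sigma u\rangle.$$

For a sequential experiment, the sum of these divergences, weighted by the $N_\sigma$, is at least the binary divergence between the two probabilities of any event determined when the learner stops [KCG16, Lemma 1]. Here the sum is at most $\frac14\langle u,Au\rangle\le\frac14$.

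Consider the event that the estimate for $S$ is within $\epsilon$ of its value under $p$. It has probability at least $0.9$ under $p$ and at most $0.1$ under $p'$. Its binary divergence is thus at least $0.8\ln9>\frac14$, a contradiction. □

The second result shows that the exponent $1/3$ in Theorem 2 depends on choosing runs adaptively.

**Theorem 6.** *A $0.1$-predictor that fixes its list of $N$ strategies before the first run, possibly at random, must have $N=2^{\Omega(\sqrt n)}$.*

*Proof.* Let $b=\lfloor n/2\rfloor$. Any polynomial within $1/3$ of the NOR function on $\{0,1\}^b$ has degree $\Omega(\sqrt b)$ [NS94]. By linear programming duality, for some $k=\Omega(\sqrt n)$ there is a function $\psi$ on $\{0,1\}^b$ that is orthogonal to all polynomials of degree at most $k$ and has $\sum_x|\psi(x)|=1$ and $\psi(0)>1/3$.

Doubling the positive and negative parts of $\psi$ gives two distributions $\alpha_0$ and $\alpha_1$. They agree on every set of $k$ coordinates, and their masses at $0$ differ by more than $2/3$.

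Form $b$ disjoint pairs of retrievals. Let $K$ contain one member of each pair, chosen independently and uniformly. For $e\in\{0,1\}$, define $p_{K,e}$ as follows. The outcomes inside $K$ follow $\alpha_e$, and each retrieval outside $K$ succeeds independently with probability $1/2$.

Let $\Delta_K(S)$ be the absolute difference between the values of $g(S)$ under these two distributions. Then $\Delta_K(K)>2/3$. Also $\Delta_K(S)=0$ when $|S|\le k$, and $\Delta_K(S)\le2^{-|S\setminus K|}$ always.

For fixed $S$, the expectation of $2^{-|S\setminus K|}$ is a product over the pairs. A pair contributes $3/4$ if $S$ contains one of its members, and $1/2$ if $S$ contains both. An unpaired member of $S$ contributes $1/2$. Hence

$$E_K[\Delta_K(S)]\le(3/4)^{|S|}.$$

The possible traces of one run have probabilities $g(S_{j-1})-g(S_j)$ and $g(S_n)$. The total variation distance between the two trace distributions is therefore at most $\sum_j\Delta_K(S_j)$. Its expectation over $K$ is at most $\sum_{j>k}(3/4)^j=3(3/4)^k$.

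The list of strategies is independent of $K$. So for some $K$, the two complete experiments are within total variation distance $3N(3/4)^k$. The predictor's estimate of $g(K)$ distinguishes them with advantage at least $0.8$, which forces $N\ge\frac14(4/3)^k$. □

## 5 Conclusion

**Comparison with other relevant research.** PALO′ [GJ92] watches only its current strategy, and changes that strategy only for a likely improvement. SPLICE gives up this monotonicity, within the per-query cost bound of Theorem 1. In return it can evaluate every strategy.

Much of the later work on learning from partial observations assumes independent tests [AGN24, HG26]. For correlated outcomes, Streeter and Golovin [SG08] and Radlinski, Kleinberg and Joachims [RKJ08] obtain the factors 4 and $1-1/e$, for ordering and for subset selection respectively. Simchowitz, Jamieson and Recht [SJR16] show that identifying the exact best subset can require examining nearly all subsets when the gaps are exponentially small. They ask whether moderate gaps allow less. Theorems 1, 2 and 4 give such savings, using runs that may test the union of two candidate sets and one further item.

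Approximate inclusion–exclusion [LN90, KLS96] recovers $g$ from its values on sets of size $\tilde O(\sqrt n)$. Theorem 6 shows that no schedule fixed in advance improves this exponent. Chakrabarty and Huang [CH12] reconstruct a coverage function with $M$ classes from $O(nM)$ *exact* values. Part 1 of Theorem 4 tolerates both sampling noise and a small departure from sparsity. Badanidiyuru et al. [BDF+12] show that coverage functions have short $(1+\epsilon)$-accurate descriptions; Corollary 3 bounds the number of value queries needed to reach that accuracy.

The exponent $1/3$, and the decomposition behind it, come from [DKR25], and related decompositions go back to [BFS86]. The learners of [DKR25] see complete examples or make general statistical queries. Theorem 1 is what makes the decomposition usable with first-success traces.

Several other ingredients have precedents. Growing a table of prefixes until it is closed under one-step extension is Angluin's idea [Ang87], and it has statistical counterparts for low-rank sequence models [MKKZ23, LM25]. Predicting only when certain is the KWIK model [LLW08]. The determinant argument in Lemma 4 is standard for kernel bandits [SKKS10, VKP21]. Distribution-dependent approximation dimensions are studied in [KMS20]. Bazzi [Baz09] and Razborov [Raz09] use $L^2$ approximations of conjunctions, and of their prefixes, to control them under distributions with matching moments. The new step here is the observable score of Equation 3, which is sound for every distribution and is large only when progress is possible.

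**Contributions.** This paper has shown that, for disjunctive reduction graphs, first-success traces determine the utility of every strategy after a number of runs polynomial in $n$, $1/\epsilon$ and an $L^2$ dimension of the query distribution. The learner needs no model of the correlations, and it certifies its own predictions. For inverse-polynomial accuracy, the worst case falls from $2^{\tilde O(\sqrt n)}$ runs to $2^{\tilde O(n^{1/3})}$, which no non-adaptive predictor can match.

The results fall short of a complete characterization in three respects. The upper bound uses $D_2$ and the lower bound uses $D_1$, and we do not know whether these are polynomially related. The lower bounds concern predicting all costs, and finding one good strategy may be easier. Finally, we do not know whether the exponent $1/3$ is optimal. By Theorem 1, any better bound on $D_2$, even a non-constructive one, would improve the guarantee for SPLICE with no change to the algorithm.
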